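\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\G{{\mathbb{G}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Envelope theorems of higher order]{Envelope theorems of higher order without second-order conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many derivatives the value function of a nonconvex program has when its solutions are not assumed to be unique, differentiable or nondegenerate. For programs of class $C^r$ in $n\geq 2$ variables, with qualified inequality constraints and a non-satiated criterion, the value function is always $j$ times differentiable almost everywhere ($j\geq 2$) if and only if $r\geq jn$. This follows from an optimal bound on the Hausdorff dimension of the exceptional parameters. For $C^\infty$ problems of Static Optimization and of Calculus of Variations, the value function has a complete Taylor expansion outside a set of Hausdorff codimension at least one, and the envelope formula computes this expansion from any solution.
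\end{abstract}

\maketitle

\section{Introduction}
We study the value $V(\pi)$ of the problem of Static Optimization
\[
(\mathcal{M}, \pi)
\left\{
\begin{array}{rl}
{\rm Maximize} & f(x, \pi)\\
{\rm subject \; to} & x \in \G \subset \R^n\\
& g_i(x, \pi) \geq 0 \quad (1\leq i\leq k)\\
& h_j(x, \pi) = 0 \quad (1\leq j\leq \ell),
\end{array}
\right.
\]
and of the problem of Calculus of Variations
\[
(\mathcal{V}, \pi)
\left\{
\begin{array}{rl}
{\rm Maximize} & J(x,\pi) := \int_0^T L(t,x(t), x'(t), \pi)\, dt\\
{\rm subject \; to} & x \in C^1([0,T], M),\; x(0) = a_0,\; x(T) = a_T\\
& G_i(x, \pi) := \int_0^T \mathfrak{g}_i(t, x(t), x'(t), \pi)\, dt \geq 0 \quad (1\leq i\leq k)\\
& H_j(x, \pi) := \int_0^T \mathfrak{h}_j(t, x(t), x'(t), \pi)\, dt = 0 \quad (1\leq j\leq \ell).
\end{array}
\right.
\]
The parameter $\pi$ ranges over an open set $P\subset\R^m$.

An envelope theorem says that $V$ is differentiable, and that its differential is the partial differential of the Lagrangian with respect to $\pi$. Blot and Yilmaz \cite{BY} proved such theorems for both problems without assuming any regularity of the multipliers. They still assume that the solution has directional derivatives with respect to $\pi$. This is a hypothesis on the unknown, and even with $C^\infty$ data a unique solution can be nowhere differentiable. We ask what the data alone imply: how many derivatives does $V$ have, and does the envelope formula compute them?

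The classical answers stop at order two. First-order results are in \cite{Da}, \cite{GD}, \cite{MS}. In particular, under compactness and the Mangasarian--Fromovitz condition, $V$ is locally Lipschitz, hence differentiable almost everywhere. When the data are $C^2$ and the active gradients are independent, $V$ is locally semiconvex, and Alexandrov's theorem gives a second derivative almost everywhere. To go further one usually assumes second-order sufficient conditions, so that the implicit function theorem applies \cite{Fi}, \cite{BS}. Another way is to assume that the data are semialgebraic or definable. In that setting, Bolte, Pauwels and Traor\'e \cite{BPT} recently obtained the first-order formula almost everywhere for arbitrary solutions and multipliers.

\vskip1mm
\noindent
We use neither second-order conditions nor definability in $(\mathcal M,\pi)$. Let the data be $C^r$, and put $d=n-\ell-1$ if the criterion is non-satiated, $d=n-\ell$ otherwise. We prove that the parameters at which $V$ has no Taylor expansion of order $s$ form a set of Hausdorff dimension at most
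\[
m-1+\frac{s-1}{r-1}+\frac{ds}{r}.
\]
Hence $V$ has almost everywhere an expansion of every order less than
\[
s_*=\frac{r^2}{r+d(r-1)},
\]
whatever the numbers of parameters and of inequality constraints. In the non-satiated case, both the dimension bound and $s_*$ are optimal. For $C^\infty$ data the exceptional set has dimension at most $m-1$, as it has for polynomial data. Outside such a set, every solution lies on a smooth admissible policy which is optimal up to a flat error, and the envelope formula holds at all orders. We prove a similar statement for $(\mathcal V,\pi)$ under the strict Legendre condition, with no hypothesis on conjugate points.

The closest earlier work is that of Yomdin \cite{Y1}, \cite{Y2}, \cite{YC}, who studied maxima of smooth families and their approximation by semialgebraic functions built from Taylor polynomials. We take this idea from him. The principle that fast approximation by simple functions forces high-order differentiability almost everywhere is also classical; it goes back to the work of Dolzhenko and Ivanov on rational approximation. So the mere fact that $C^\infty$ data give smoothness almost everywhere belongs to that line of ideas. To our knowledge, the dimension bound, the exponent $s_*$, their optimality, and the envelope theorems of infinite order are new. To reach the optimal exponents, we use Taylor polynomials on boxes which are much longer in $\pi$ than the required accuracy allows. The remainder is then too large to be neglected, but it varies slowly. Lemmas \ref{lem42} and \ref{lem44} show that slow perturbations create few singularities.

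Unlike \cite{BY}, we need smooth data and finitely many parameters, and we assert nothing at a prescribed parameter. Without non-satiation, we determine the best exponent only up to an error less than $1$.

\vskip1mm
\noindent
The paper is organized as follows. Section 2 fixes the notation and states the known results that we use. Section 3 states the theorems on Static Optimization, and Section 4 proves them. Section 5 treats the Calculus of Variations.

\section{Notation and Preliminaries}
Finite dimensional spaces carry the maximum norm. Cubes are closed, with sides parallel to the axes, and $|I|$ is the side of the cube $I$. The letter $C$ denotes constants which may change from line to line.

\subsection{Pointwise differentiability.} Let $u:P\to\R$ and $s>0$. We say that $u$ is \emph{$C^s$ at $\pi_0$} if there is a polynomial $q$ such that $u(\pi)-q(\pi)=O(|\pi-\pi_0|^s)$ as $\pi\to\pi_0$. We denote by $\Sigma_s(u)$ the set of points where $u$ is not $C^s$, and we put $\Sigma_\infty(u):=\bigcup_s\Sigma_s(u)$. At a point outside $\Sigma_\infty(u)$, the function $u$ has a unique formal Taylor series. For an integer $j$, $u$ is \emph{$j$ times differentiable at $\pi_0$} if $u-q=o(|\pi-\pi_0|^j)$ for some polynomial $q$.

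A mapping is \emph{flat} at $\pi_0$ if it is $O(|\pi-\pi_0|^s)$ for every $s$. We write $u\simeq v$ when $u-v$ is flat at $\pi_0$.

For a cube $I$, we put $\osc_I u:=\sup_I u-\inf_I u$, and $E_N(u;I)$ denotes the uniform distance on $I$ from $u$ to the polynomials of degree at most $N$. These polynomials satisfy
\begin{equation}\label{eq21}
\sup_I|\partial^\alpha q|\leq C(m,N)\,|I|^{-|\alpha|}\sup_I|q|.
\end{equation}
The next lemma is standard.

\begin{lemma}\label{lem21}
{\bf (a)} If $E_N(u;B(\pi_0,t))=O(t^\sigma)$ as $t\to0$, then $u$ is $C^s$ at $\pi_0$ for all $s<\sigma$.\\
{\bf (b)} For every integer $R$, the set $P\setminus\Sigma_\infty(u)$ is a countable union of sets $E$ with the following property: some $\tilde u\in C^R(\R^m)$ has the same Taylor polynomial of degree $R$ as $u$ at every point of $E$.
\end{lemma}
\begin{proof}
(a) We may assume that $\sigma$ is not an integer. Let $q_j$ be a best approximation on $B(\pi_0,2^{-j})$. By \eqref{eq21}, the coefficient of $(\pi-\pi_0)^\alpha$ in $q_{j+1}-q_j$ is $O(2^{j(|\alpha|-\sigma)})$. So the coefficients of $q_j$ with $|\alpha|<\sigma$ converge, and their limits define a polynomial $q$. Summing geometric series gives $q_j-q=O(2^{-j\sigma})$ on $B(\pi_0,2^{-j})$.

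(b) Let $q_a$ be the Taylor polynomial of degree $R$ of $u$ at $a$. Consider the points $a$ such that the coefficients of $q_a$ are bounded by $j$, and $|u-q_a|\leq j|\cdot-a|^{R+1}$ on $B(a,1/j)\subset P$. Cut this set into pieces of diameter less than $1/(2j)$. If $a,a'$ are in the same piece, \eqref{eq21} on $B(a,|a-a'|)$ gives $|\partial^\alpha(q_a-q_{a'})(a)|\leq Cj|a-a'|^{R+1-|\alpha|}$. Whitney's extension theorem \cite{W1} therefore applies to the closure of the piece.
\end{proof}

\subsection{Thin sets.} We write $\dim_H$ for the Hausdorff dimension. A set $\Theta\subset\R^m$ is \emph{thin} if $\dim_H\Theta\leq m-1$. A countable union of thin sets is thin. We use Federer's form of Sard's theorem (\cite{Fe}, 3.4.3).

\noindent
{\bf (F)} The critical values of a $C^R$ mapping from a manifold of dimension $m-1+e$ into $\R^m$, where $e\geq0$, form a set of dimension at most $m-1+e/R$.

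In particular, the critical values of any $C^\infty$ mapping into $\R^m$ form a thin set.

\subsection{Semialgebraic sets.} A set has \emph{complexity at most $D$} if it is a Boolean combination of at most $D$ polynomial inequalities, of degree at most $D$, in at most $D$ variables. The complexity of a function is that of its graph. By the Tarski--Seidenberg theorem, a fixed first-order formula applied to sets of bounded complexity gives sets of bounded complexity.

Given an integer $b\geq2$, the \emph{children} of a cube of $\R^m$ are the $b^m$ equal cubes into which it divides. We use three known facts.

\noindent
{\bf (S1)} (\cite{YC}, Chapter 5) There is $K=K(m,N)\geq1$, independent of $b$, such that the zero set of a nonzero polynomial of degree at most $N$ meets at most $Kb^{m-1}$ children of any cube.

\noindent
{\bf (S2)} (\cite{vdD}) The boundary of a semialgebraic set lies in the zero set of a nonzero polynomial. So does the set of points near which a semialgebraic function on a cube is not $C^N$. A semialgebraic function of one variable is piecewise monotone. The degrees and the number of pieces are bounded in terms of $N$ and of the complexity.

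\noindent
{\bf (S3)} (Quasi-convex decomposition in families, \cite{KP}, Section 1) For every $D$ there is $C_0$ such that each set of complexity at most $D$ is a union of at most $C_0$ pieces with the following property. Any two points $z,z'$ of a piece are joined in this piece by an arc of length at most $C_0|z-z'|$.

\section{Static Optimization}
Let $\G\subset\R^n$ be open, and let $f$, $g_i$, $h_j$ be real functions on $\G\times P$. The partial differentials with respect to $x$ and $\pi$ are denoted by $D_1$ and $D_2$. An inequality constraint is \emph{active} at a point if it holds there with equality. Let $r\in\{2,3,\dots\}\cup\{\infty\}$. We use the following conditions.

\vskip1mm
\noindent
\underline{\bf Condition on the solutions.}\\
{\bf (A{\sc sol})} Whenever $\pi_\nu\to\pi$ in $P$, there are solutions of $(\mathcal M,\pi_\nu)$ which converge, along a subsequence, to a solution of $(\mathcal M,\pi)$.\\
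\underline{\bf Condition on the functions.}\\
{\bf (A{\sc fon})} $f$, the $g_i$ and the $h_j$ are of class $C^r$.\\
\underline{\bf Condition on the constraints (Mangasarian--Fromovitz).}\\
{\bf (A{\sc con})} At every solution, the $D_1h_j$ are linearly independent, and some vector $v$ satisfies $D_1h_j\cdot v=0$ for all $j$ and $D_1g_i\cdot v>0$ for all active $i$.\\
\underline{\bf Optional condition on the criterion (non-satiation).}\\
{\bf (A{\sc nsa})} At every solution, $D_1f$ is not in the linear span of the $D_1h_j$.
\vskip1mm

Condition (A{\sc sol}) asks only for existence and compactness. It holds if there is a continuous selection of solutions. Under (A{\sc fon}) and (A{\sc con}), it also holds if the admissible sets are nonempty and stay, locally in $\pi$, in a compact subset of $\G$. When $\ell=0$, (A{\sc nsa}) just says that $D_1f\neq0$ at the solutions.

We put $d:=n-\ell-1$ if (A{\sc nsa}) holds, and $d:=n-\ell$ otherwise. For finite $r$ we put
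\[
\theta(s):=\frac{s-1}{r-1}+\frac{ds}{r},\qquad s_*:=\frac{r^2}{r+d(r-1)},
\]
so that $\theta(s_*)=1$.

\begin{theorem}\label{th31} {\bf (Differentiability of the value).} Assume (A{\sc sol}), (A{\sc fon}) and (A{\sc con}).
\begin{itemize}
\item[{\bf (i)}] If $r<\infty$ and $1<s<r$, then $\dim_H\Sigma_s(V)\leq m-1+\theta(s)$.
\item[{\bf (ii)}] If $r<\infty$, then $V$ is differentiable outside a set of dimension at most $m-1+d/r$. At almost every point, $V$ is $C^s$ for all $s<s_*$.
\item[{\bf (iii)}] If $r=\infty$, then $\Sigma_\infty(V)$ is thin.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th32} {\bf (Optimality).} Let $m,d\geq1$ and $2\leq r<\infty$. There are problems which satisfy (A{\sc sol}), (A{\sc fon}), (A{\sc con}) and have the following properties.
\begin{itemize}
\item[{\bf (i)}] Given $s\in\;]1,s_*]$, we have $\dim_H\Sigma_s(V)=m-1+\theta(s)$.
\item[{\bf (ii)}] Given $s>\max\{1,s_*\}$, the set $\Sigma_s(V)$ has positive measure.
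\item[{\bf (iii)}] Given $s>(1+d/r)s_*$, with $r>d$, the set $\Sigma_s(V)$ has positive measure, and the problem has $d$ variables and no constraint.
\end{itemize}
In (i) and (ii) we have $n=d+1$, $k=2$, $\ell=0$ and $f(x,\pi)=x_n$, so that (A{\sc nsa}) holds.
\end{theorem}

When $r>d$ we have $(1+d/r)s_*<s_*+1$. So, even without constraints, Theorem \ref{th31} misses the best exponent by less than one derivative.

We now turn to the envelope formula. Let $x_0$ be a solution of $(\mathcal M,\pi_0)$, and let $(\lambda^0,\mu^0)$ be Karush--Kuhn--Tucker multipliers of $x_0$. A \emph{formal branch} through $(x_0,\lambda^0,\mu^0)$ is a $C^\infty$ mapping $\pi\mapsto(\xi(\pi),\lambda(\pi),\mu(\pi))$, defined near $\pi_0$ and taking this value at $\pi_0$, such that $\lambda_i\equiv0$ when $i$ is inactive at $x_0$ and, along $(\xi(\pi),\pi)$,
\[
D_1f+\sum_i\lambda_iD_1g_i+\sum_j\mu_jD_1h_j\simeq0,\qquad g_i\simeq0\ \ (i\text{ active at }x_0),\qquad h_j\simeq0 .
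\]
In other words, its Taylor series solves all the equations obtained by differentiating the first-order conditions.

\begin{theorem}\label{th33} {\bf (Envelope Theorem of infinite order).} Assume (A{\sc sol}), (A{\sc con}), and (A{\sc fon}) with $r=\infty$. There is a thin set $\Theta\supset\Sigma_\infty(V)$ such that the following holds for every $\pi_0\in P\setminus\Theta$, every solution $x_0$ of $(\mathcal M,\pi_0)$, and all its multipliers $(\lambda^0,\mu^0)$.
\begin{itemize}
\item[{\bf (i)}] There is a formal branch through $(x_0,\lambda^0,\mu^0)$. It can be chosen so that $\xi(\pi)$ is admissible for $(\mathcal M,\pi)$ for all $\pi$ near $\pi_0$.
\item[{\bf (ii)}] Every formal branch through this point satisfies $V(\pi)\simeq f(\xi(\pi),\pi)$. The differential of the Taylor series of $V$ at $\pi_0$ is the Taylor series of
\[
D_2f(\xi(\pi),\pi)+\sum_{i}\lambda_i(\pi)D_2g_i(\xi(\pi),\pi)+\sum_{j}\mu_j(\pi)D_2h_j(\xi(\pi),\pi).
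\]
\end{itemize}
\end{theorem}

The constant term in (ii) is the usual envelope formula. For integer orders, the first two theorems take a simple form.

\begin{corollary}\label{cor34}
Let $n,j\geq2$ be integers. The value functions of all problems with $n$ variables and $\ell=0$ which satisfy (A{\sc sol}), (A{\sc fon}), (A{\sc con}), (A{\sc nsa}) are $j$ times differentiable almost everywhere if and only if $r\geq jn$.
\end{corollary}

When the parameters are the levels of the constraints, no qualification is needed.

\begin{corollary}\label{cor35}
Let $m=k+\ell$, and let the data be of the form $f(x)$, $g_i(x)-\pi_i$, $h_j(x)-\pi_{k+j}$, of class $C^\infty$. Assume that the admissible sets are nonempty and stay, locally in $\pi\in P$, in a compact subset of $\G$. Then the conclusions of Theorem \ref{th33} hold.
\end{corollary}

\begin{remark}\label{rem36}
Pointwise expansions cannot be replaced by smoothness on an open set of full measure. Indeed, let $\varphi\in C^\infty(\R)$ have simple zeros which accumulate at each point of a Cantor set of positive measure, and consider $|\varphi(\pi)|=\max\{x\varphi(\pi):-1\leq x\leq1\}$. Formal branches cannot be replaced by branches of solutions either: a $C^\infty$ function $f\leq0$ can vanish exactly on the graph of a continuous nowhere differentiable function.
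\end{remark}

\section{Proofs of results of section 3}
\subsection{Results of semialgebraic geometry} The first lemma is a standard estimate.

\begin{lemma}\label{lem41}
Let $\varphi$ be a bounded function of complexity at most $D$ on a cube $I$. There is a cube $I'\subset I$, with $|I'|\geq|I|/C$, on which $\varphi$ is $C^{N+1}$ and its derivatives of order $N+1$ are bounded by $C|I|^{-N-1}\osc_I\varphi$. Here $C$ depends only on $D$ and $N$.
\end{lemma}
\begin{proof}
We may assume that $|I|=1$ and $|\varphi|\leq1$. By (S1) and (S2), after passing to a subcube of comparable side and rescaling, we may also assume that $\varphi$ is $C^{N+1}$. Piecewise monotonicity on lines gives $\int_I|\partial_i\varphi|\leq C$. So the set $\{|\partial_i\varphi|\leq2C\}$ has measure at least $1/2$. By (S1) and (S2), if $b$ is large in terms of $D$, the children of $I$ which meet the boundary of this set have total measure less than $1/2$. Hence the set contains a child. We rescale this child, and repeat the argument until all partial derivatives of order at most $N+1$ are bounded.
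\end{proof}

The next lemma says that a semialgebraic function keeps few singularities when its parameters move along an arbitrary Lipschitz mapping.

\begin{lemma}\label{lem42}
Let $A,\eta>0$, let $N\geq2mA/\eta$ be an integer, and let $D$ be given. There is a constant $C$ with the following property. Let $S\geq1$, and let $\Phi:\R^m\times\R^{m'}\to\R$ have complexity at most $D$ and satisfy
\[
|\Phi(\pi,c)-\Phi(\pi',c')|\leq S^A|\pi-\pi'|+|c-c'|.
\]
Let $\mathbf c:\R^m\to\R^{m'}$ be $1$-Lipschitz, and put $u(\pi):=\Phi(\pi,\mathbf c(\pi))$. If any cube is cut into $j^m$ equal cubes $I$, then at most $CS^\eta j^{m-1}$ of them satisfy $E_N(u;I)>CS^\eta|I|$.
\end{lemma}
\begin{proof}
The hypotheses are invariant under translations of $\pi$, and under a common dilation of $\pi$, $c$ and $\Phi$. So we may assume that the small cubes are the $I_a:=a+[0,1]^m$ with $a\in\{0,\dots,j-1\}^m$. We put
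\[
\Lambda:=\lceil C_1S^{\eta/(2m)}\rceil,\qquad R:=C_2\Lambda^2,\qquad R':=\frac{R}{2m\Lambda},
\]
where $C_1$, $C_2$ are large constants which depend only on $D$ and $N$. Define
\[
\varepsilon(\pi,c):=\min\big\{R,\;E_N(\Phi(\cdot,c);\pi+[0,1]^m)\big\}.
\]
This function is $1$-Lipschitz in $c$. Its complexity is bounded in terms of $D$ and $N$, independently of $R$.

{\sf Step 1: a bad cube gives a jump of $\varepsilon$.} Suppose that $E_N(u;I_a)>R+1$. Then $\varepsilon(a,\mathbf c(a))=R$. We apply Lemma \ref{lem41} to $\Phi(\cdot,\mathbf c(a))$ on $a+[0,\Lambda]^m$, where its oscillation is at most $S^A\Lambda$. For $C_1$ large, the resulting cube contains a lattice cube $I_{a'}$, and Taylor's formula gives $\varepsilon(a',\mathbf c(a))\leq CS^A\Lambda^{-N}\leq1$.

We go from $a$ to $a'$ in at most $m\Lambda$ steps, each equal to a vector $e_i$ of the canonical basis. At one of these steps, from $a''$ to $a''+e_i$, the function $\varepsilon(\cdot,\mathbf c(a))$ drops by at least $(R-1)/(m\Lambda)$. Replacing $\mathbf c(a)$ by $\mathbf c(a'')$ changes this drop by at most $2\Lambda$. Hence, if $C_2\geq6m$,
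\begin{equation}\label{eq41}
\varepsilon(a'',\mathbf c(a''))-\varepsilon(a''+e_i,\mathbf c(a''))\geq R',\qquad |a''-a|\leq\Lambda .
\end{equation}

{\sf Step 2: each line carries few jumps.} Fix a lattice line parallel to $e_i$, and let $t$ be the coordinate on it. The set
\[
\mathcal B:=\{(t,c):\varepsilon(t,c)-\varepsilon(t+1,c)\geq R'\}
\]
has bounded complexity. Consider an arc in $\mathcal B$ of length at most $R'/4$, starting at $(t_0,c_0)$. For each $t$ in the interval swept by this arc, we have $\varepsilon(t,c_0)-\varepsilon(t+1,c_0)\geq R'/2$. Since $0\leq\varepsilon\leq R$, a telescoping sum shows that this interval has length at most $2R/R'=4m\Lambda$.

We decompose $\mathcal B$ by (S3). Two points $(t,\mathbf c(t))$ and $(t',\mathbf c(t'))$ of the same piece are joined in $\mathcal B$ by an arc of length at most $C_0|t-t'|$. Cutting this arc into arcs of length at most $R'/4$, we obtain
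\[
|t-t'|\leq4m\Lambda\Big(1+\frac{4C_0|t-t'|}{R'}\Big)=4m\Lambda+\frac{32m^2C_0}{C_2}|t-t'|.
\]
If $C_2\geq64m^2C_0$, this gives $|t-t'|\leq8m\Lambda$. So at most $C\Lambda$ lattice points of the line satisfy the first inequality of \eqref{eq41}.

At most $C(j+\Lambda)^{m-1}$ lines are concerned, and each $a''$ comes from at most $C\Lambda^m$ points $a$. The number of bad cubes is therefore at most $C\Lambda^{2m}j^{m-1}\leq CS^\eta j^{m-1}$. Finally, $R+1\leq CS^\eta$.
\end{proof}

\subsection{The maximum of many functions} In this subsection, $N$ and $b$ are fixed, polynomials have degree at most $N$, and $K$ is given by (S1). The other constants depend only on $m$, $N$, $b$. The first lemma is a form of the discrete Remez inequality of \cite{Y3}.

\begin{lemma}\label{lem43}
There is a constant $C_3$ with the following property. Let $v_1,v_2$ be functions on a cube $I$, and let $q_1,q_2$ be polynomials with $\osc_I(v_i-q_i)\leq\kappa|I|$. If $v_1-v_2$ has a zero in more than $Kb^{m-1}$ children of $I$, then $|\nabla(q_1-q_2)|\leq C_3\kappa$ on $I$.
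\end{lemma}
\begin{proof}
We may take $I=[0,1]^m$. For a family $\mathcal A$ of more than $Kb^{m-1}$ children, consider $\max_{I'\in\mathcal A}\min_{I'}|q|$. This is a continuous and homogeneous function of the polynomial $q$, and by (S1) it is positive when $q\neq0$. There are finitely many families, so it is at least $C^{-1}\sup_I|q|$. For a suitable constant $c$, the polynomial $q=q_1-q_2-c$ satisfies $|q|\leq2\kappa$ at the zeros of $v_1-v_2$. We conclude by \eqref{eq21}.
\end{proof}

Let $I_0$ be a cube of side $S=b^p$, with $p\geq1$. Let $\mathcal T$ be the tree formed by $I_0$ and its descendants down to side $1$. Consider finitely many continuous functions $u_\nu$ on $I_0$, and a number $\kappa>0$. A pair $(\nu,I)$, with $I\in\mathcal T$, is \emph{rough} if $E_N(u_\nu;I)>\kappa|I|$. We put
\[
W:=\sum_\nu S^{m-1}+\sum_{(\nu,I)\ {\rm rough}}|I|^{m-1}.
\]
The following bound is linear in $W$, although every pair of functions may cross. It plays the role that the Davenport--Schinzel bounds \cite{SA} play for envelopes of polynomials.

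\begin{lemma}\label{lem44}
The function $u:=\max_\nu u_\nu$ satisfies $E_N(u;I)\leq Cp\kappa$ on all the unit cubes $I\in\mathcal T$, except at most $Cp^2K^{2p}W$ of them.
\end{lemma}
\begin{proof}
We say that $\nu$ \emph{wins} in $I$ if $u_\nu=u$ at some point of $I$. When $|I|>1$, let $\mathcal A(\nu,I)$ be the set of children of $I$ in which $\nu$ wins. A pair $(\nu,I)$ with $|I|>1$ which is not rough is called \emph{light} if $\mathcal A(\nu,I)$ has at most $Kb^{m-1}$ elements, and \emph{heavy} otherwise. Let $q_{\nu,I}$ be a best polynomial approximation of $u_\nu$ on $I$.

{\sf Step 1: fresh pairs.} We define the \emph{fresh} pairs from the top down. All the pairs $(\nu,I_0)$ are fresh. If $I'$ is a child of $I$, then $(\nu,I')$ is fresh in exactly two cases:
\begin{itemize}
\item $(\nu,I)$ is rough;
\item $(\nu,I)$ is fresh and light, and $I'\in\mathcal A(\nu,I)$.
\end{itemize}
Let $F_j$ and $R_j$ be the sums of $|I|^{m-1}$ over the fresh pairs and over the rough pairs with $|I|=b^j$. Then $F_{j-1}\leq KF_j+bR_j$, and so
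\begin{equation}\label{eq42}
F:=\sum_jF_j\leq CpK^pW .
\end{equation}
We discard the unit cubes which occur in a fresh pair or in a rough pair. There are at most $F+W$ of them.

{\sf Step 2: types.} The \emph{type} of a fresh heavy pair $(\nu,I)$ is $t:=(I,\mathcal A(\nu,I))$, and we write $I_t:=I$. For each type $t$, we choose one pair $(\nu,I_t)$ of this type and put $q_t:=q_{\nu,I_t}$. If $(\nu',I_t)$ has the same type, then $u_\nu-u_{\nu'}$ takes a nonnegative and a nonpositive value in each cube of $\mathcal A(\nu,I_t)$, so it has a zero there. Lemma \ref{lem43} gives
\begin{equation}\label{eq43}
|\nabla(q_{\nu',I_t}-q_t)|\leq2C_3\kappa\quad\text{on }I_t .
\end{equation}
Let $\kappa':=C_4p\kappa$, with $C_4$ large. For $I\subset I_t$, we say that $\nu$ \emph{follows $t$ down to $I$} if
\[
\osc_{I'}(u_\nu-q_t)\leq\kappa'|I'|\quad\text{for all }I'\in\mathcal T\text{ with }I\subset I'\subset I_t .
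\]

We claim that if $\nu$ wins in a unit cube $I$ which has not been discarded, then $\nu$ follows some type down to $I$. Let $I^*\supset I$ be the smallest cube such that $(\nu,I^*)$ is fresh. Then $I^*\neq I$. No pair $(\nu,I')$ with $I\subset I'\subset I^*$ is rough: for $I'=I$ because $I$ was not discarded, and otherwise by the minimality of $I^*$. By minimality again, $(\nu,I^*)$ is not light. So it is heavy; let $t$ be its type. If $I'\subset I''$ are consecutive cubes between $I$ and $I^*$, then $|q_{\nu,I'}-q_{\nu,I''}|\leq(1+b)\kappa|I'|$ on $I'$. By \eqref{eq21}, the gradient of this difference is at most $C\kappa$ on $I'$. Adding these estimates and \eqref{eq43}, we get $|\nabla(q_{\nu,I'}-q_t)|\leq Cp\kappa$ on each $I'$ between $I$ and $I^*$. The claim follows.

{\sf Step 3: contested cubes.} A type $t$ is \emph{present} in $I\subset I_t$ if some $\nu$ which wins in $I$ follows $t$ down to $I$. Fix two types $t,t'$ with $I_t\subset I_{t'}$. A cube $I\subset I_t$ is \emph{contested} if both types are present in $I$ and $\sup_I|\nabla(q_t-q_{t'})|>C_3\kappa'$. The parent of a contested cube $I\neq I_t$ is contested.

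A contested cube $I$ has at most $Kb^{m-1}$ contested children. Indeed, let $v$ be the maximum of the $u_\nu$ such that $\nu$ follows $t$ down to $I$, and define $v'$ in the same way from $t'$. Then $\osc_I(v-q_t)$ and $\osc_I(v'-q_{t'})$ are at most $\kappa'|I|$. We have $v,v'\leq u$, and in every contested child each of them equals $u$ somewhere. So $v-v'$ has a zero in every contested child, and the assertion follows from Lemma \ref{lem43}.

Thus the pair $(t,t')$ has at most $K^p|I_t|^{m-1}$ contested unit cubes. Each $I_t$ occurs in a fresh pair. It carries at most $2^{b^m}$ types, and at most $p2^{b^m}$ types $t'$ satisfy $I_{t'}\supset I_t$. So at most $CpK^pF$ unit cubes are contested for some pair of types. We discard them too. By \eqref{eq42}, the total number of discarded cubes is as announced.

{\sf Step 4: conclusion.} Let $I$ be a remaining unit cube, and let $t$ be a type present in $I$. Every $\nu$ which wins in $I$ follows some type $t'$ down to $I$. The cubes $I_t$ and $I_{t'}$ are nested and $I$ is not contested, so $\osc_I(u_\nu-q_t)\leq C\kappa'$. On $I$, the function $u$ is the maximum of these $u_\nu$. Hence $\osc_I(u-q_t)\leq C\kappa'$.
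\end{proof}

\subsection{Proof of Theorem \ref{th31}} A \emph{model function} is a function of the form
\[
U(\pi)=\max_{y\in[0,1]^d}\ \min_i\ \phi_i(y,\pi),
\]
with finitely many $\phi_i\in C^r(\R^d\times\R^m)$ of compact support. It is Lipschitz.

\begin{proposition}\label{pro45}
Let $u$ be the maximum of finitely many model functions, and let $1<s<r<\infty$. Then $\dim_H\Sigma_s(u)\leq m-1+\theta(s)$.
\end{proposition}
\begin{proof}
Fix $\sigma\in\;]s,r[$ and $\eta>0$ with $\sigma-2\eta>s$. Put $A:=(\sigma-1)(r-1)/(r-\sigma)$. Choose $N\geq2mA/\eta$, and then $b$ such that $K(m,N)\leq b^\eta$. For $p\geq1$ we put
\[
S:=b^p,\qquad\delta:=S^{-\frac{r-1}{r-\sigma}},\qquad\tau:=S\delta=\delta^{\frac{\sigma-1}{r-1}},\qquad\rho:=1/\lceil\delta^{-\sigma/r}\rceil .
\]
Then $\rho\leq\tau\leq1$ and $\delta^{1-\sigma}=S^A$. The constants below do not depend on $p$.

Fix a cube $I_0\subset\R^m$ of side $\tau$, and cut $[0,1]^d$ into cells of side $\rho$. Let $\nu$ index the choice of one model function and one cell $Y=y_0+[0,\rho]^d$. There are at most $C\rho^{-d}$ indices. For a given $\nu$, let $Q_i$ be the Taylor polynomial of degree $r-1$ of $\phi_i$ at a point of $Y\times I_0$. On $Y\times I_0$, the derivatives of order $j\leq r$ of $\phi_i-Q_i$ are $O(\tau^{r-j})$. Expanding this remainder with respect to $y$ only, we obtain, for $\zeta\in[0,1]^d$ and $\pi\in I_0$,
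\[
\phi_i(y_0+\rho\zeta,\pi)=Q_i(y_0+\rho\zeta,\pi)+\sum_{|\alpha|<r}\mathbf c_{i\alpha}(\pi)\zeta^\alpha+O(\rho^r),
\]
where $\mathbf c_{i\alpha}(\pi):=\rho^{|\alpha|}\partial_y^\alpha(\phi_i-Q_i)(y_0,\pi)/\alpha!$. These coefficients vary slowly:
\[
|\nabla\mathbf c_{i\alpha}|\leq C\rho^{|\alpha|}\tau^{r-|\alpha|-1}\leq C\tau^{r-1}=C\delta^{\sigma-1}.
\]
Define
\[
\Phi(\pi,c):=\max_{\zeta\in[0,1]^d}\min_i\Big(Q_i(y_0+\rho\zeta,\pi)+\sum_{|\alpha|<r} c_{i\alpha}\zeta^\alpha\Big),\qquad u_\nu(\pi):=\Phi(\pi,\mathbf c(\pi)).
\]
Then $|u-\max_\nu u_\nu|\leq C\delta^\sigma$ on $I_0$. The function $\Phi$ has bounded complexity, and it is $C$-Lipschitz in $(\pi,c)$ for $\pi\in I_0$. We extend $\Phi$ and $\mathbf c$ to all $\pi$ by composing with the projection onto $I_0$.

We now measure $\pi$ in units of $\delta$, and we measure $c$ and $\Phi$ in suitable constant multiples of $\delta^\sigma$. Then $I_0$ has side $S$, and the hypotheses of Lemma \ref{lem42} hold. Applying that lemma to each generation of $\mathcal T$, we see that $W\leq Cp\rho^{-d}S^{m-1+\eta}$ for $\kappa=CS^\eta$. We apply Lemma \ref{lem44}, using $K^p\leq S^\eta$ and $S\leq1/\delta$, and return to the original units. We find that
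\begin{equation}\label{eq44}
E_N(u;I)\leq C\delta^{\sigma-2\eta}
\end{equation}
for all the $S^m$ cubes $I$ of side $\delta$ into which $I_0$ divides, except at most $C\rho^{-d}S^{m-1+4\eta}$.

A fixed bounded region is covered by $C\tau^{-m}$ cubes $I_0$. So, in any grid of mesh $\delta$, the number of cubes which meet this region and violate \eqref{eq44} is at most
\[
C\tau^{-m}\rho^{-d}S^{m-1+4\eta}\leq C\delta^{-(m-1+\theta(\sigma)+4\eta)}.
\]
We use the $2^m$ translates of one grid by the vectors of $\{0,\delta/2\}^m$. Every ball of radius $\delta/4$ lies in a cube of one of them. Since $\delta$ decreases geometrically with $p$, the points which belong to a cube violating \eqref{eq44} for infinitely many $p$ form a set of dimension at most $m-1+\theta(\sigma)+4\eta$. At the other points of the region, $u$ is $C^s$ by Lemma \ref{lem21}(a). It remains to let $\eta\to0$ and then $\sigma\to s$.
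\end{proof}

\begin{lemma}\label{lem46}
Assume (A{\sc fon}). Let $x_0$ be a solution of $(\mathcal M,\pi_0)$ at which the Mangasarian--Fromovitz condition holds. There are a model function $U$ and an open neighborhood $O$ of $x_0$ such that, for $\pi$ near $\pi_0$:
\begin{itemize}
\item[{\bf (a)}] $U(\pi)=f(x,\pi)$ for some $x$ admissible for $(\mathcal M,\pi)$;
\item[{\bf (b)}] $U(\pi)\geq f(x,\pi)$ for all $x\in O$ admissible for $(\mathcal M,\pi)$.
\end{itemize}
\end{lemma}
\begin{proof}
Near $(x_0,\pi_0)$ we can ignore the inactive constraints. The implicit function theorem eliminates the equality constraints and leaves $n-\ell$ variables. If no constraint is active, we take for $U$ the maximum of $f$ on a small cube.

Otherwise, the Mangasarian--Fromovitz condition gives affine coordinates $(y,z)\in\R^{n-\ell-1}\times\R$, centered at $x_0$, such that $\partial_zg_i<0$ for all active $i$. On a small box $Y\times[-\epsilon,\epsilon]$, and for $\pi$ near $\pi_0$, the constraint $g_i\geq0$ reads $z\leq\gamma_i(y,\pi)$, where $\gamma_i$ is $C^r$ and $|\gamma_i|<\epsilon$. Let $U(\pi)$ be the maximum of $f(\cdot,\pi)$ on the admissible part of the box. It satisfies (a) and (b). If $\Gamma\geq\sup|\partial_zf|$, then
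\[
U(\pi)=\max_{(y,z)\in Y\times[-\epsilon,\epsilon]}\ \min\Big\{f,\ \min_i\big(f+\Gamma(\gamma_i-z)\big)\Big\},
\]
because at a non-admissible point the minimum is at most $f(y,\min_i\gamma_i,\pi)$. This is a maximum over $n-\ell$ variables.

Under (A{\sc nsa}), the multiplier rule shows that some active constraint has a positive multiplier, and hence that $\partial_zf>0$ at $(x_0,\pi_0)$. For a small box we then have $U(\pi)=\max_{y\in Y}\min_if(y,\gamma_i(y,\pi),\pi)$, a maximum over $n-\ell-1$ variables. In each case, an affine change of variables and a cut-off turn $U$ into a model function.
\end{proof}

\noindent
{\sf Conclusion (i).} Fix $\pi_0$. We cover the set of solutions of $(\mathcal M,\pi_0)$ by a sequence of neighborhoods $O_1,O_2,\dots$ given by Lemma \ref{lem46}, with model functions $U_1,U_2,\dots$ There is $j$ such that, for every $\pi$ near $\pi_0$, the problem has a solution in $O_1\cup\dots\cup O_j$. Otherwise we could find $\pi_j\to\pi_0$ with no solution in $O_1\cup\dots\cup O_j$, which contradicts (A{\sc sol}). Hence $V=\max\{U_1,\dots,U_j\}$ near $\pi_0$, and Proposition \ref{pro45} applies.

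\noindent
{\sf Conclusion (ii).} The points where $V$ is not differentiable lie in $\Sigma_s(V)$ for every $s>1$, and $\theta(1)=d/r$. If $1<s<s_*$, then $s<r$ and $\theta(s)<1$, so $\Sigma_s(V)$ is negligible. If $s\leq1$, this set is empty because $V$ is locally Lipschitz.

\noindent
{\sf Conclusion (iii).} For fixed $s$, we let $r\to\infty$ in (i), and see that $\Sigma_s(V)$ is thin. We then take the union over the integers $s$. \qed

\subsection{Proof of Theorem \ref{th32}} It is enough to treat $m=1$, since we can add parameters on which nothing depends. We may also assume $d\leq r$: if $d>r$, only (ii) is concerned, and we use only $r$ of the $d$ variables. For (i) and (ii) the problem is
\[
\text{maximize } z\quad\text{subject to}\quad \phi(y,\pi)\pm\psi(y,\pi)-z\geq0,\qquad(y,z)\in\R^d\times\R,
\]
where $\phi,\psi$ are $C^r$ and vanish for $y\notin[0,1]^d$. All four conditions of Section 3 hold, and $V=\max_y(\phi-|\psi|)$.

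{\sf Step 1: one row of peaks.} Fix an integer $b\geq2$. Put $B:=b^d$ and $\varrho:=1/(4b)$, and define $d'$ by $\varrho^{d'}=1/B$. Then $0<d'<d$, and $d'\to d$ as $b\to\infty$. We divide $[0,1]^d$ into $B$ equal cubes and keep in each of them the concentric cube of side $\varrho$. These are the cubes of level $1$; we number them $0,\dots,B-1$. By iteration we obtain $B^j$ cubes of level $j$ and side $\varrho^j$, each labelled by $j$ digits.

Choose $\chi,\chi_1\in C_c^\infty(]0,1[^d)$ with $0\leq\chi\leq1$, such that $\chi=1$ and $\chi_1=i$ on the cube of level $1$ numbered $i$. Let $\alpha_j$ be the sum of the rescaled copies of $\chi_1$ in the cubes of level $j-1$. It equals the $j$-th digit on each cube of level $j$. Let $\beta_j$ be the sum of the rescaled copies of $\chi$ in the cubes of level $j$. The derivatives of order $i\leq r$ of $\alpha_j$ and $\beta_j$ are $O(\varrho^{-ij})$.

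Fix $\sigma\in\;]1,r[$ such that
\[
\vartheta:=\frac{\sigma-1}{r-1}+\frac{d'\sigma}{r}\leq1 .
\]
For an integer $p\geq1$, put
\[
\delta:=\varrho^{pr/\sigma},\qquad\tau:=\delta^{\frac{\sigma-1}{r-1}},\qquad w_j:=\min\{B^{-j},(\varrho^j/\tau)^r\}\quad(0\leq j\leq p).
\]
Then
\[
\varrho^{pr}=\delta^\sigma=\tau^{r-1}\delta,\quad\tau B^{-p}=\delta^\vartheta,\quad w_0=1,\quad w_p=\frac\delta\tau,\quad\varrho^r\leq\frac{w_{j+1}}{w_j}\leq\frac1B .
\]
As in Whitney's example \cite{W2}, we form the function $a:=\sum_{j=1}^pw_j\alpha_j$, which is constant on each cube of level $p$. For $1\leq i\leq r$ we have $w_j\leq(\varrho^j/\tau)^i$, so the derivatives of order $i$ of $a$ are $O(p\tau^{-i})$.

Let $\omega$ be a smooth $2$-periodic function which vanishes on $\Z$ and satisfies $|\omega|\geq\dist(\cdot,\Z)$. For $0<\epsilon\leq1/8$ we put
\[
\phi(y):=\epsilon\delta^\sigma\beta_p(y),\qquad\psi(y,\pi):=\tau^r\chi(y)\,\omega\Big(\frac\pi\tau-a(y)\Big),\qquad U:=\max_y(\phi-|\psi|).
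\]
The $C^r$ norms of $\phi$ and $\psi$ are $O(p^r)$. Let
\[
Z:=\Big\{\tau\Big(i_0+\sum_{j=1}^pi_jw_j\Big):\ i_0\in\Z,\ i_1,\dots,i_p\in\{0,\dots,B-1\}\Big\}.
\]
Where $\beta_p\neq0$ we have $|\psi|\geq\tau^{r-1}\dist(\pi,Z)$. Therefore
\begin{equation}\label{eq45}
U\geq0,\qquad U=\epsilon\delta^\sigma\ \text{on }Z,\qquad U(\pi)=0\ \text{ if }\dist(\pi,Z)\geq\epsilon\delta .
\end{equation}

We need to count the points of $Z$. Since $(B-1)w_j\leq w_{j-1}-w_j$, the sums $i_0+i_1w_1+\dots+i_jw_j$ are $w_j$-separated, and the later terms add less than $w_j$. So $Z$ is $\delta$-separated, has $B^p$ points in each period $\tau$, and has at most $3B^{p-j}=3\tau B^{-j}\delta^{-\vartheta}$ points in any interval of length $\tau w_j$. The inequality $\tau B^{-j}\leq(\tau w_j)^\vartheta$ holds for $j=0$ and $j=p$, hence for all $j$, because $\log w_j$ is concave in $j$. Consequently the number $n(t)$ of points of $Z$ in an interval of length $t$ satisfies
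\begin{equation}\label{eq46}
n(t)\leq Ct^\vartheta\delta^{-\vartheta}\ \ (\delta\leq t\leq\tau),\qquad\tfrac12t\delta^{-\vartheta}\leq n(t)\leq2t\delta^{-\vartheta}\ \ (t\geq\tau).
\end{equation}

{\sf Step 2: superposition.} We perform Step 1 with $\epsilon_\nu:=2^{-\nu-3}$, $\nu\geq1$, and with integers $p_\nu$ such that $p_\nu/\nu\to\infty$. By affine changes of $y$, we move the supports of the pairs $(\phi_\nu,\psi_\nu)$ into disjoint cubes of side $2^{-\nu-1}$ in $[0,1]^d$. We multiply these pairs by $\gamma_\nu:=2^{-(r+1)\nu}p_\nu^{-r}$ and add them. The series converge in $C^r$. The resulting value function is $V=\sup_\nu\gamma_\nu U_\nu$, and $\gamma_\nu\epsilon_\nu=\delta_\nu^{o(1)}$. Put
\[
E:=\{\pi:\ \epsilon_\nu\delta_\nu\leq\dist(\pi,Z_\nu)\leq\delta_\nu\text{ for all }\nu\}.
\]

If $s>\sigma$, every non-isolated point $\pi_0$ of $E$ belongs to $\Sigma_s(V)$. Indeed, suppose that $V-q=O(|\pi-\pi_0|^s)$ for a polynomial $q$. By \eqref{eq45}, $V=0$ on $E$, so $q=O(|\pi-\pi_0|^s)$ along a sequence of points of $E\setminus\{\pi_0\}$ tending to $\pi_0$. As $q$ is a polynomial in one variable, this estimate holds near $\pi_0$, and so $V=O(|\pi-\pi_0|^s)$. But $V\geq\delta_\nu^{\sigma+o(1)}$ at a point of $Z_\nu$ within distance $\delta_\nu$ of $\pi_0$. This is a contradiction.

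\noindent
{\sf Conclusion (i).} Take $\sigma<s$ close to $s$, and $b$ large. Then $\vartheta<\theta(s)\leq1$, and $\vartheta$ is as close to $\theta(s)$ as we wish. Let $0<\vartheta'<\vartheta$. The \emph{intervals of rank $\nu$} are the $[z+\delta_\nu/4,z+\delta_\nu/2]$ with $z\in Z_\nu$. We keep one interval of rank $1$, and then all the intervals of rank $\nu$ contained in a kept interval of rank $\nu-1$. If $p_\nu$ grows fast enough, \eqref{eq46} shows that each kept interval of rank $\nu-1$ contains at least $\delta_{\nu-1}\delta_\nu^{-\vartheta}/16$ intervals of rank $\nu$. We obtain a Cantor set contained in $E$.

We put a probability measure on this set by dividing the mass equally at each step. The largest mass $M_\nu$ of an interval of rank $\nu$ satisfies $M_\nu\leq16M_{\nu-1}\delta_\nu^\vartheta/\delta_{\nu-1}$. If $p_\nu$ grows fast enough, then $M_\nu\leq\delta_\nu^{\vartheta'}$ and $\tau_\nu^{\vartheta-\vartheta'}\leq\delta_{\nu-1}$ for $\nu\geq2$. By \eqref{eq46}, for $\nu\geq3$, an interval of length $t\in[\delta_\nu,\delta_{\nu-1}]$ has mass at most
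\[
CM_{\nu-1}\frac{t}{\delta_{\nu-1}}\leq Ct^{\vartheta'}\ \text{ if }t\geq\tau_\nu,\qquad\quad C\frac{t^\vartheta}{\delta_{\nu-1}}\leq Ct^{\vartheta'}\ \text{ if }t\leq\tau_\nu .
\]
By the mass distribution principle (\cite{Fa}, Chapter 4), the Cantor set has dimension at least $\vartheta'$.

Finally, take a sequence of such examples with $\vartheta'\to\theta(s)$. Translate the $j$-th one in $\pi$ so that its Cantor set lies in $[3j,3j+1]$. Multiply its two functions by a nonnegative cut-off in $\pi$, equal to $1$ near this interval, the cut-offs having disjoint supports. The sum is a problem with $\dim_H\Sigma_s(V)\geq\theta(s)$. Theorem \ref{th31} gives equality.

\noindent
{\sf Conclusion (ii).} Take $\sigma:=r^2/(r+d'(r-1))$, so that $\vartheta=1$, with $b$ so large that $\sigma<s$. Then $w_j=B^{-j}$ and $Z_\nu=\delta_\nu\Z$. The set $[0,1]\setminus E$ has measure at most $6\sum_\nu\epsilon_\nu<1$. Since $E$ has at most countably many isolated points, $\Sigma_s(V)$ has positive measure.

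\noindent
{\sf Conclusion (iii).} We keep $\vartheta=1$, and in Step 1 we replace $\phi-|\psi|$ by the smooth function
\[
\epsilon^2\tau^{r-2}\delta^2\beta_p(y)-\tau^r\chi(y)\,\omega\Big(\frac\pi\tau-a(y)\Big)^2 .
\]
Its $C^r$ norm is $O(p^r)$. Its maximum over $y$ satisfies \eqref{eq45}, with the value $\epsilon^2\tau^{r-2}\delta^2=\epsilon^2\delta^{\sigma(1+d'/r)}$ on $Z$. Step 2 now gives the criterion of an unconstrained problem for which $\Sigma_s(V)$ has positive measure whenever $s>\sigma(1+d'/r)$. This threshold tends to $(1+d/r)s_*$ as $b\to\infty$. \qed

\subsection{Proof of Theorem \ref{th33}} The next lemma replaces the implicit function theorem. Its proof uses the decomposition of a zero set due to A. P. Morse \cite{Mo}.

\begin{lemma}\label{lem47}
Let $\Gamma(w,\pi)$ be a $C^\infty$ mapping from an open subset of $\R^e\times\R^m$ into a finite dimensional space. For $\pi_0$ outside a thin set, and for every $w_0$ with $\Gamma(w_0,\pi_0)=0$, there is a $C^\infty$ mapping $w(\cdot)$ near $\pi_0$ such that $w(\pi_0)=w_0$ and $\Gamma(w(\pi),\pi)\simeq0$.
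\end{lemma}
\begin{proof}
We prove the assertion for the zeros of $\Gamma$ which lie in a given $C^\infty$ submanifold $X$ of the domain, by induction on $\dim X$. If $\dim X<m$, the projection of $X$ on $\R^m$ is thin. In general, we first discard the critical values of the projection $X\to\R^m$, which form a thin set by (F). Through any point of $X$ above a remaining value there passes a smooth local section of this projection. If all the derivatives of $\Gamma|_X$ vanish at the zero under consideration, this section is as required.

At any other zero, in one of countably many charts of $X$, some partial derivative (possibly of order $0$) of some component of $\Gamma|_X$ vanishes and has a nonzero gradient. These zeros therefore lie in countably many hypersurfaces of $X$, to which the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{lem48}
Let $\mathcal L(w,\pi)$ be a $C^\infty$ function on an open subset of $\R^e\times P$, and let $u:P\to\R$ be such that $\Sigma_\infty(u)$ is thin. The following holds for $\pi_0$ outside a thin set. If $w(\cdot)$ is $C^\infty$ near $\pi_0$, with $D_w\mathcal L(w(\pi),\pi)\simeq0$ and $\mathcal L(w(\pi_0),\pi_0)=u(\pi_0)$, then $u(\pi)\simeq\mathcal L(w(\pi),\pi)$.
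\end{lemma}
\begin{proof}
Suppose that the conclusion fails for some $w(\cdot)$ at a point $\pi_0\notin\Sigma_\infty(u)$. The Taylor series of $u$ and of $\mathcal L(w(\cdot),\cdot)$ are different but have the same constant term. So there are a multi-index $\beta$ and an index $i$ such that their derivatives $\partial^\beta$ agree at $\pi_0$, while their derivatives $\partial_i\partial^\beta$ do not. Let $\Theta_{\beta,i}$ be the set of such points $\pi_0$. It suffices to show that it is thin.

Let $\mathcal P$ be the space of polynomial mappings $\R^m\to\R^e$ of degree at most $|\beta|+1$. On an open subset of $\mathcal P\times P$ we define the smooth function
\[
F(q,\pi):=\partial^\beta\big[\mathcal L(q(\cdot),\cdot)\big](\pi).
\]
Let $\pi_0\in\Theta_{\beta,i}$, and let $q_0\in\mathcal P$ be the Taylor polynomial at $\pi_0$ of the corresponding $w(\cdot)$. For every $\dot q\in\mathcal P$ we have
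\begin{equation}\label{eq47}
D_qF(q_0,\pi_0)\cdot\dot q=\partial^\beta\big[D_w\mathcal L(q_0(\cdot),\cdot)\cdot\dot q(\cdot)\big](\pi_0)=0 .
\end{equation}
Fix $R>|\beta|+1$, and let $E$, $\tilde u$ be as in Lemma \ref{lem21}(b). The conditions
\[
F(q,\pi)=\partial^\beta\tilde u(\pi),\qquad\partial_{\pi_i}F(q,\pi)\neq\partial_i\partial^\beta\tilde u(\pi)
\]
define a hypersurface of class $C^{R-|\beta|}$. If $\pi_0\in E\cap\Theta_{\beta,i}$, this hypersurface contains $(q_0,\pi_0)$. By \eqref{eq47}, its tangent space at this point contains $\mathcal P\times\{0\}$, so $\pi_0$ is a critical value of its projection on $\R^m$. By (F), applied to each of the countably many sets $E$,
\[
\dim_H\Theta_{\beta,i}\leq m-1+\frac{\dim\mathcal P}{R-|\beta|}.
\]
We conclude by letting $R\to\infty$.
\end{proof}

For each $\mathcal I\subset\{1,\dots,k\}$ we put $w:=(x,(\lambda_i)_{i\in\mathcal I},\mu)$ and
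\[
\mathcal L(w,\pi):=f+\sum_{i\in\mathcal I}\lambda_ig_i+\sum_j\mu_jh_j .
\]
We apply Lemma \ref{lem47} to $\Gamma=D_w\mathcal L$. By Theorem \ref{th31}(iii), we can also apply Lemma \ref{lem48} to $\mathcal L$ and $u=V$. Let $\Theta$ be the union of $\Sigma_\infty(V)$ and of the thin sets so obtained for all $\mathcal I$. Let $\pi_0\notin\Theta$, and let $\mathcal I$ be the set of indices active at $x_0$. The formal branches are exactly the smooth mappings $w(\cdot)$, with the prescribed value at $\pi_0$, which satisfy $D_w\mathcal L\simeq0$.

\noindent
{\sf Conclusion (i).} Lemma \ref{lem47} gives a formal branch. To make it admissible, we use the coordinates of the proof of Lemma \ref{lem46}. Keeping the $n-\ell$ free coordinates of $\xi(\pi)$ and solving the equality constraints changes $\xi$ by a smooth flat mapping. For active $i$, the functions $z(\pi)-\gamma_i(y(\pi),\pi)$ are flat. Let $c_j$ bound their absolute values on $B(\pi_0,2^{1-j})$, with $c_j=O(2^{-js})$ for all $s$. Let $\chi\geq0$ be smooth, with compact support in $\R^m\setminus\{0\}$, and equal to $1$ for $1\leq|\pi|\leq2$. The function $\Omega(\pi):=\sum_{j\geq j_0}c_j\chi(2^j(\pi-\pi_0))$ is smooth and flat, and it dominates these functions near $\pi_0$. Replacing $z$ by $z-\Omega$ gives an admissible formal branch.

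\noindent
{\sf Conclusion (ii).} By Lemma \ref{lem48}, $V(\pi)\simeq\mathcal L(w(\pi),\pi)\simeq f(\xi(\pi),\pi)$. Since $D_w\mathcal L\simeq0$ along the branch, the differential of $\pi\mapsto\mathcal L(w(\pi),\pi)$ differs from $D_\pi\mathcal L(w(\pi),\pi)$ by a flat mapping. This is the announced formula. \qed

\subsection{Proofs of the corollaries} {\sf Corollary \ref{cor34}.} For $r=\infty$ we use Theorem \ref{th31}(iii). For finite $r$ we have $d=n-1$, and $s_*-j$ has the sign of $r^2-jnr+j(n-1)$. This convex function of $r$ is positive for $r\geq jn$. It equals $1-j<0$ at $r=1$ and at $r=jn-1$, so it is negative between these values. In the first case we use Theorem \ref{th31}(ii). In the second case we use Theorem \ref{th32}(ii), with $\max\{1,s_*\}<s<j$.

\noindent
{\sf Corollary \ref{cor35}.} Let $\Theta_0$ be the set of $\pi\in P$ such that, at some admissible point, the gradients of the equality constraints and of the active inequality constraints are linearly dependent. By compactness, $\Theta_0$ is closed in $P$. For $\mathcal I\subset\{1,\dots,k\}$, consider the mapping which sends $(x,(\pi_i)_{i\notin\mathcal I})$ to the point of $\R^m$ with coordinates $g_i(x)$ for $i\in\mathcal I$, $\pi_i$ for the other $i\leq k$, and $h_j(x)$. Each point of $\Theta_0$ is a critical value of one of these mappings, so $\Theta_0$ is thin.

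On $P\setminus\Theta_0$, (A{\sc con}) holds. Moreover, by the implicit function theorem, each admissible point can be followed continuously when $\pi$ varies. So limits of solutions are solutions, and (A{\sc sol}) follows from compactness. We apply Theorem \ref{th33} on $P\setminus\Theta_0$. \qed

\section{Calculus of Variations}
We first state the envelope theorem for $(\mathcal V,\pi)$. We then use the Euler equation to put the solutions into finite dimensional families, and deduce the theorem from Section 4.

\subsection{An envelope theorem.} Let $M\subset\R^n$ be open, $T>0$, and $a_0,a_T\in M$. For $\nu=(\lambda,\mu)\in\R^k\times\R^\ell$ we put
\[
\Psi(t,x,v,\nu,\pi):=\Big(L+\sum_i\lambda_i\mathfrak g_i+\sum_j\mu_j\mathfrak h_j\Big)(t,x,v,\pi).
\]
An \emph{extremal} of an integrand is a $C^1$ solution of its Euler equation in integral form. We denote by $C^1_{0,0}$ the space of functions of $C^1([0,T],\R^n)$ which vanish at $0$ and $T$. In this section the equality constraints are counted as active.

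\vskip1mm
\noindent
\underline{\bf Condition on the solutions.}\\
{\bf (B{\sc sol})} Whenever $\pi_j\to\pi$ in $P$, there are solutions of $(\mathcal V,\pi_j)$ which converge in $C^1$, along a subsequence, to a solution of $(\mathcal V,\pi)$.\\
\underline{\bf Condition on the integrands.}\\
{\bf (B{\sc int})} $L$, the $\mathfrak g_i$ and the $\mathfrak h_j$ are $C^\infty$ on $[0,T]\times M\times\R^n\times P$.\\
\underline{\bf Condition on the constraints.}\\
{\bf (B{\sc con})} No solution is an extremal of a nontrivial linear combination of the integrands of its active constraints.
\vskip1mm

Condition (B{\sc con}) is that of \cite{BY}, restricted to the active constraints. It means that their differentials are linearly independent on $C^1_{0,0}$ (\cite{BY}, Lemma 5.9). So each solution $x$ of $(\mathcal V,\pi)$ has unique Karush--Kuhn--Tucker multipliers $\nu$, and it is an extremal of $\Psi(\cdot,\nu,\pi)$.

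\vskip1mm
\noindent
\underline{\bf Condition of Legendre.}\\
{\bf (B{\sc leg})} For every solution $x$, with multipliers $\nu$, the matrix $D^2_{vv}\Psi(t,x(t),x'(t),\nu,\pi)$ is invertible for all $t\in[0,T]$.
\vskip1mm

This condition allows the second variation to be degenerate. Let $x_0$ be a solution of $(\mathcal V,\pi_0)$, with multipliers $\nu_0$. A \emph{formal branch of extremals} through $x_0$ is a $C^\infty$ mapping $\pi\mapsto(\xi(\pi),\nu(\pi))\in C^1([0,T],M)\times\R^{k+\ell}$, defined near $\pi_0$ and equal to $(x_0,\nu_0)$ at $\pi_0$, such that:
\begin{itemize}
\item $\xi(\pi)$ is an extremal of $\Psi(\cdot,\nu(\pi),\pi)$, with $\xi(\pi)(0)=a_0$ and $\xi(\pi)(T)\simeq a_T$;
\item $H_j(\xi(\pi),\pi)\simeq0$ for all $j$, and $G_i(\xi(\pi),\pi)\simeq0$ for $i$ active at $x_0$;
\item $\lambda_i\equiv0$ for the other $i$.
\end{itemize}

\begin{theorem}\label{th51} {\bf (Envelope Theorem of infinite order).} Assume (B{\sc sol}), (B{\sc int}), (B{\sc con}) and (B{\sc leg}). For every $\pi_0\in P$ outside a thin set, the following assertions hold.
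\begin{itemize}
\item[{\bf (I)}] The value function $V$ of $(\mathcal V,\pi)$ is $C^s$ at $\pi_0$ for every $s$.
\item[{\bf (II)}] Through every solution of $(\mathcal V,\pi_0)$ there is a formal branch of extremals.
\item[{\bf (III)}] Every such branch satisfies $V(\pi)\simeq J(\xi(\pi),\pi)$. The differential of the Taylor series of $V$ at $\pi_0$ is the Taylor series of
\[
\int_0^T\Big(D_\pi L+\sum_i\lambda_i(\pi)D_\pi\mathfrak g_i+\sum_j\mu_j(\pi)D_\pi\mathfrak h_j\Big)\big(t,\xi(\pi)(t),\xi(\pi)'(t),\pi\big)\,dt .
\]
\end{itemize}
\end{theorem}

\subsection{Euler equation} We work under the hypotheses of Theorem \ref{th51}. Fix a solution $\bar x$ of $(\mathcal V,\bar\pi)$, with multipliers $\bar\nu$, and put $\bar w:=(\bar x'(0),\bar\nu,\bar\pi)$. By (B{\sc con}), we can choose $\eta_1,\dots,\eta_e\in C^1_{0,0}$ dual to the differentials of the $e$ constraints active at $\bar x$.

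\begin{lemma}\label{lem52}
There is a $C^\infty$ mapping $\Xi$ from a neighborhood of $\bar w$ into $C^1([0,T],M)$ with the following properties.
\begin{itemize}
\item[{\bf (a)}] $\Xi(v,\nu,\pi)$ is the only extremal $x$ of $\Psi(\cdot,\nu,\pi)$ with $x(0)=a_0$ and $x'(0)=v$.
\item[{\bf (b)}] Let $x$ be a solution of $(\mathcal V,\pi)$, with multipliers $\nu$. If $(x,\pi)\to(\bar x,\bar\pi)$ in $C^1\times P$, then $\nu\to\bar\nu$. Hence $x=\Xi(x'(0),\nu,\pi)$ for $(x,\pi)$ near $(\bar x,\bar\pi)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Along an extremal, $D_v\Psi$ is a $C^1$ function of $t$. Where $D^2_{vv}\Psi$ is invertible, the implicit function theorem shows that the extremal is $C^2$. There the Euler equation is equivalent to
\[
x''=(D^2_{vv}\Psi)^{-1}\big(D_x\Psi-D^2_{vt}\Psi-D^2_{vx}\Psi\,x'\big).
\]
By (B{\sc leg}), this is a smooth differential equation near the graph of $(\bar x,\bar x')$, for $(\nu,\pi)$ near $(\bar\nu,\bar\pi)$. We conclude by uniqueness and by smooth dependence on initial data and parameters.

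(b) The constraints which are inactive at $\bar x$ stay inactive, so their multipliers vanish. We evaluate the multiplier rule for $x$ on $\eta_1,\dots,\eta_e$. This gives a linear system for the $e$ other multipliers. Its coefficients are continuous in $(x,\pi)$, and its matrix at $(\bar x,\bar\pi)$ is the identity.
\end{proof}

\subsection{Reduction to a static problem} For $\zeta=(w,c)$ near $\bar\zeta:=(\bar w,0)$, with $c\in\R^e$, we define
\[
X(\zeta)(t):=\Xi(w)(t)+\frac tT\big(a_T-\Xi(w)(T)\big)+\sum_{i=1}^ec_i\eta_i(t).
\]
This is a smooth family of curves in $M$ from $a_0$ to $a_T$, and $X(\bar\zeta)=\bar x$. The last component of $w$ is treated here as a decision variable, independent of the parameter $\pi$.

\begin{lemma}\label{lem53}
There are a model function $U$ with $C^\infty$ data and an open neighborhood $O$ of $\bar x$ in $C^1$ such that, for $\pi$ near $\bar\pi$, we have $U(\pi)\leq V(\pi)$, with equality if $(\mathcal V,\pi)$ has a solution in $O$.
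\end{lemma}
\begin{proof}
Consider the static problem with criterion $J(X(\zeta),\pi)$ and constraints $G_i(X(\zeta),\pi)\geq0$, $H_j(X(\zeta),\pi)=0$. Its data are $C^\infty$, and $\bar\zeta$ is a solution for $\pi=\bar\pi$. Thanks to the variables $c_i$, the active gradients at $\bar\zeta$ are independent. Let $U$ be given by Lemma \ref{lem46}. Property (a) of that lemma gives $U\leq V$. By Lemma \ref{lem52}(b), a solution $x$ with $(x,\pi)$ near $(\bar x,\bar\pi)$ equals $X(\zeta)$ for some $\zeta$ near $\bar\zeta$. Property (b) of Lemma \ref{lem46} then gives $U(\pi)\geq V(\pi)$.
\end{proof}

\subsection{Proof of Theorem \ref{th51}} {\bf Conclusion (I).} The space $C^1([0,T],\R^n)$ is separable. So the covering argument used for Theorem \ref{th31}(i) applies, with (B{\sc sol}) and Lemma \ref{lem53}. Locally, $V$ is the maximum of finitely many model functions with $C^\infty$ data. By adding unused variables, we may assume that they have the same $d$. Letting $r\to\infty$ in Proposition \ref{pro45}, we see that $\Sigma_\infty(V)$ is thin.

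\noindent
{\bf Conclusion (II).} By separability, the set of all pairs $(x,\pi)$, where $x$ solves $(\mathcal V,\pi)$, is covered by countably many neighborhoods as in Lemma \ref{lem52}(b). We take them so small that $((x'(0),\nu,\pi),0)$ lies in the domain of the corresponding $X$. It is therefore enough to prove (II) and (III), outside a thin set, for the solutions which belong to one of these neighborhoods and have a given set $\mathcal I$ of active inequalities. We restrict $\nu$ to the subspace where $\lambda_i=0$ for $i\notin\mathcal I$, and apply Lemma \ref{lem47} to
\[
\Gamma(v,\nu,\pi):=\Big(\Xi(T)-a_T,\ \big(G_i(\Xi,\pi)\big)_{i\in\mathcal I},\ \big(H_j(\Xi,\pi)\big)_j\Big),\qquad\Xi=\Xi(v,\nu,\pi).
\]
Each solution under consideration gives a zero of $\Gamma$. The lemma provides smooth mappings $v(\cdot)$ and $\nu(\cdot)$, and $\xi(\pi):=\Xi(v(\pi),\nu(\pi),\pi)$ defines a formal branch of extremals.

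\noindent
{\bf Conclusion (III).} With the same restriction on $\nu$, we apply Lemma \ref{lem48} to $u=V$ and
\[
\mathcal L(\zeta,\nu,\pi):=\int_0^T\Psi\big(t,X(\zeta)(t),X(\zeta)'(t),\nu,\pi\big)\,dt .
\]
Given a formal branch of extremals, put $\zeta(\pi):=((\xi(\pi)'(0),\nu(\pi),\pi),0)$. By Lemma \ref{lem52}(a) and the condition at $T$, we have $X(\zeta(\pi))\simeq\xi(\pi)$ in $C^1$. The components of $D_\nu\mathcal L$ are the active constraints, so $D_\nu\mathcal L\simeq0$ along $(\zeta(\pi),\nu(\pi))$. The differential of $X$ takes its values in $C^1_{0,0}$, and on this space the first variation of $\int_0^T\Psi\,dt$ at the extremal $\xi(\pi)$ vanishes. Hence $D_\zeta\mathcal L\simeq0$ as well. For $\pi_0$ outside a thin set, Lemma \ref{lem48} gives
\[
V(\pi)\simeq\mathcal L(\zeta(\pi),\nu(\pi),\pi)\simeq J(\xi(\pi),\pi).
\]
Up to a flat mapping, the differential of the middle term is $D_\pi\mathcal L(\zeta(\pi),\nu(\pi),\pi)$. This in turn differs by a flat mapping from the integral in (III). \qed

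\end{document}
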